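\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\newcommand{\Rnn}{\mathbb{R}^n_{\geq 0}}
\newcommand{\Rp}{\mathbb{R}^n_{+}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of Convergence for Continuous\\
Sub-homogeneous Type-K Order-Preserving Maps\\
with Bounded Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that every bounded trajectory of a
continuous, sub-homogeneous, type-K order-preserving self-map of the
non-negative orthant converges to a fixed point. If the map has a strictly
positive fixed point, then all trajectories are bounded. This yields the
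convergence theorem of Deplano, Franceschelli and Giua, which goes back to
Jiang, for all initial states, including those on the boundary. The proof
compares the coordinate-wise lower and upper limits of a trajectory. It
uses no Thompson metric and no theorem on non-expansive maps or periodic
orbits. We deduce the same authors' stability criterion for differentiable
multi-agent systems. We also prove their consensus criterion when the
interaction graph is that of the Jacobian matrix at a consensus state, and
show that it fails for the graph of almost everywhere non-zero derivatives.
\end{abstract}

\section{Introduction}

In a Multi-Agent System (MAS), each agent repeatedly updates its state from
the states of its neighbors. The basic questions are whether the states
converge and whether they reach a common value, called a consensus. For
linear averaging rules these are questions about stochastic matrices
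\cite{JLM}. Nonlinear Perron-Frobenius theory \cite{LN} replaces such
matrices with order-preserving, sub-homogeneous maps. The role of a positive
diagonal, which rules out oscillations, is then played by \emph{type-K}
order-preservation.

Deplano, Franceschelli and Giua base their analysis of nonlinear MASs on
the following theorem \cite[Theorem~7]{DFG}: if a continuous,
sub-homogeneous, type-K order-preserving self-map of $\Rnn$ has a strictly
positive fixed point, then every trajectory converges to a fixed point.
They prove boundedness by means of Thompson's metric and the decomposition
of the orthant into parts. For convergence itself they invoke a theorem of
Jiang \cite{Jiang}, which gives it once all trajectories are bounded.

The simplest proof of convergence known to us is due to Lins
\cite[Theorem~3.2]{Lins22}; see also \cite[Theorem~3.1]{Lins23}. It applies
to precompact trajectories in the \emph{interior} of a cone in a Banach
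space, when there is an interior fixed point. It rests on the theorem,
going back to Freudenthal and Hurewicz, that a non-expansive map is an
invertible isometry on the limit set of a precompact trajectory. This is
combined with a Thompson metric estimate for the perturbed maps
$f-\varepsilon\,\mathrm{id}$. Boundary states are a further difficulty,
because a trajectory may then stay at infinite Thompson distance from its
own limit. This already happens for $f(x)=((x_1+x_2)/2,\,x_2)$ and the
initial state $(1,0)$. To reach the boundary, Lins
\cite[Remark~3.4]{Lins22} appeals to Akian, Gaubert, Lemmens and Nussbaum
\cite{AGLN}, who show that bounded trajectories of continuous,
order-preserving, sub-homogeneous maps on polyhedral cones approach
periodic orbits.

The \textbf{main contribution} of this paper is a proof of the whole
convergence theorem which needs none of these tools and treats interior and
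boundary states together. Let $\ell$ and $u$ be the lower and upper limits
of a bounded trajectory. We show that a coordinate which minimizes
$\ell_i/u_i$ converges, so that $\ell=u$. Besides the definitions, the
argument uses only compactness in $\mathbb{R}^n$.

Some of its ideas are borrowed. Selecting an extremal ratio on the limit
set, and propagating an extremal value backwards in time, are ideas of
Lins's proof. The inequalities $f(\ell)\leq\ell$ and $u\leq f(u)$ are a
standard device of monotone dynamics, a subject surveyed in \cite{HS}.
Lemma~\ref{lem:comp} is one half of the usual proof of non-expansiveness
\cite[Lemma~3.3]{AGLN}. What we add is the observation that, once the
limit set is compared with $\ell$ and $u$, this one-sided estimate
suffices. Since it remains useful on the boundary, it replaces both the
isometry theorem and the theorem on periodic orbits. We know \cite{Jiang}
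only through its abstract and the accounts in \cite{DFG,Lins22}, and make
no claim about how far its proof overlaps with ours.

Section~\ref{sec:background} fixes the definitions.
Section~\ref{sec:main} states the convergence theorem and its two
consequences for MASs, and Section~\ref{sec:proofs} proves them.
Section~\ref{sec:examples} gives two examples concerning the hypotheses,
and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

We write $\Rnn$ and $\Rp$ for the sets of vectors with non-negative and
with strictly positive entries, and $\one$ for the vector of ones.
Inequalities between vectors are coordinate-wise.

\subsection{Multi-agent systems}

A map is \emph{positive} if it sends $\Rnn$ into itself. A MAS with $n$
agents is a system
\begin{equation}\label{eq:mas}
x(k+1)=f(x(k)),\qquad k=0,1,2,\ldots,
\end{equation}
where $f$ is positive. The component $f_i$ is the local interaction rule of
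agent $i$. The \emph{consensus states} are the vectors $c\one$ with
$c\geq0$. Continuity and differentiability always refer to the whole closed
orthant, with limits taken inside it, and $J_f(x)$ is the Jacobian matrix.

\begin{defn}[\textbf{Graph of a matrix}]
The graph $\mathcal{G}(A)$ of a non-negative $n\times n$ matrix $A$ has
nodes $1,\ldots,n$ and an edge from $i$ to $j$ whenever $A_{ij}>0$. A node
is \emph{globally reachable} if a directed path leads to it from every
other node.
\end{defn}

\subsection{Order-preserving and sub-homogeneous maps}

\begin{defn}[\textbf{Type-K order-preservation}]
A positive map $f$ is \emph{order-preserving} if $x\leq y$ implies
$f(x)\leq f(y)$. It is \emph{type-K order-preserving} if, in addition, for
every $i$,
\[
x\leq y\ \text{ and }\ x_i<y_i\quad\Longrightarrow\quad f_i(x)<f_i(y).
\]
\end{defn}

\begin{defn}[\textbf{Sub-homogeneity}]
A positive map $f$ is \emph{sub-homogeneous} if
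$\alpha f(x)\leq f(\alpha x)$ whenever $x\in\Rnn$ and $0\leq\alpha\leq1$.
\end{defn}

\subsection{Periodic points and limit sets}

The \emph{trajectory} of $x$ is the sequence $x(k)=f^k(x)$, $k\geq0$. The
point $x$ is \emph{periodic} if $f^k(x)=x$ for some $k\geq1$. It is a
\emph{fixed point}, or \emph{equilibrium}, if $f(x)=x$. The \emph{limit
set} $\omega(x)$ consists of the limits of the convergent subsequences of
the trajectory. If the trajectory is bounded, then $\omega(x)$ is non-empty
and compact, and we define the \emph{lower and upper limits}
$\ell,u\in\Rnn$ by
\begin{equation}\label{eq:limits}
\ell_j=\liminf_{k\to\infty}x_j(k)=\min_{y\in\omega(x)}y_j,\qquad
u_j=\limsup_{k\to\infty}x_j(k)=\max_{y\in\omega(x)}y_j .
\end{equation}

\section{Main results}\label{sec:main}

\begin{thm}[\textbf{Convergence}]\label{th:conv}
Let $f:\Rnn\to\Rnn$ be continuous, sub-homogeneous and type-K
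order-preserving.
\begin{enumerate}[label=$(\alph*)$]
\item Every bounded trajectory converges to a fixed point of $f$.
\item If $f$ has a fixed point in $\Rp$, then the trajectory of every
$x\in\Rnn$ converges to a fixed point of $f$. In particular, every limit
set is a singleton and every periodic point is fixed.
\end{enumerate}
\end{thm}

Part $(b)$ is \cite[Theorem~7]{DFG}. Continuity is not an added
restriction. In \cite{DFG} it follows from the standing assumption that $f$
is differentiable, and it is used in the proof. Example~\ref{ex:cont} shows
that the theorem is false without it.

The hypotheses can be checked agent by agent, as in
\cite[Theorem~8]{DFG}.

\begin{thm}[\textbf{Stability}]\label{th:stab}
Suppose that the MAS \eqref{eq:mas} has an equilibrium in $\Rp$, and that
each rule $f_i$ is differentiable and satisfies, at every $x\in\Rnn$,
\begin{enumerate}[label=$(\roman*)$]
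\item $f_i(x)\geq0$;
\item $\partial f_i/\partial x_i>0$, and $\partial f_i/\partial x_j\geq0$
for $j\neq i$;
\item $\alpha f_i(x)\leq f_i(\alpha x)$ for $0\leq\alpha\leq1$.
\end{enumerate}
Then every trajectory in $\Rnn$ converges to an equilibrium.
\end{thm}

A connectivity condition forces the limit to be a consensus state.

\begin{thm}[\textbf{Consensus}]\label{th:cons}
Suppose that the rules of the MAS \eqref{eq:mas} are differentiable and
satisfy $(i)$--$(iii)$, and that
\begin{enumerate}[label=$(\roman*)$,start=4]
\item $f(c\one)=c\one$ for all $c\geq0$;
\item $\mathcal{G}(J_f(\one))$ has a globally reachable node.
\end{enumerate}
Then every trajectory in $\Rnn$ converges to a consensus state.
\end{thm}

Theorem~\ref{th:cons} is a corrected form of \cite[Theorem~9]{DFG}.
Condition $(iv)$ follows from the assumption made there that an agent which
agrees with all its neighbors keeps its state. Condition $(v)$ is stated
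there for the \emph{inference graph}, which has an edge from $i$ to $j$
when $\partial f_i/\partial x_j\neq0$ outside a set of measure zero. The
proof in \cite{DFG} identifies this graph with $\mathcal{G}(J_f(c\one))$.
The two can differ, and Example~\ref{ex:graph} shows that the statement
with the inference graph is false as written.

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:conv}}

We first record two standard facts, with their proofs.

\begin{lem}\label{lem:comp}
Let a positive map $f$ be order-preserving and sub-homogeneous, and let
$y,w\in\Rnn$ and $\alpha\in[0,1]$. If $\alpha y\leq w$, then
$\alpha f^m(y)\leq f^m(w)$ for all $m\geq0$.
\end{lem}

\begin{proof}
We have $\alpha f(y)\leq f(\alpha y)\leq f(w)$. Now iterate.
\end{proof}

\begin{lem}\label{lem:limits}
Let a positive map $f$ be continuous and order-preserving. For a bounded
trajectory with limit set $\omega$ and limits $\ell,u$ as in
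\eqref{eq:limits},
\[
f(\omega)=\omega\qquad\text{and}\qquad f(\ell)\leq\ell\leq u\leq f(u).
\]
\end{lem}

\begin{proof}
If $x(k_r)\to y$, then $x(k_r+1)\to f(y)$, and $f$ maps any cluster point
of $x(k_r-1)$ to $y$. Hence $f(\omega)=\omega$. So every point of $\omega$
has the form $f(y)$ with $\ell\leq y\leq u$, and therefore lies between
$f(\ell)$ and $f(u)$. Take coordinate-wise minima and maxima over $\omega$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:conv}}]
$(a)$ Let $x(k)$ be a bounded trajectory, with $\omega,\ell,u$ as above.
It suffices to prove $\ell=u$, for then the trajectory converges and its
limit is fixed by continuity. This is clear if $u=0$. Otherwise, among the
indices with $u_i>0$, fix one which minimizes
\[
c=\ell_i/u_i\in[0,1].
\]
Then $cu\leq\ell$, and we must show that $c=1$.

\medskip\noindent
\emph{Step 1: $c>0$.} A positive coordinate stays positive, because
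$y_j>0$ implies $f_j(y)>f_j(0)\geq0$. So there is a time $k$ at which
$x_j(k)>0$ for all $j$ with $u_j>0$. Choose $\alpha\in(0,1]$ with
$\alpha u\leq x(k)$. By $u\leq f(u)$ and Lemma~\ref{lem:comp},
\[
\alpha u\leq\alpha f^m(u)\leq x(k+m)\qquad\text{for all }m\geq0 .
\]
Hence $c\geq\alpha>0$.

\medskip\noindent
\emph{Step 2: some $z\in\omega$ has $f_i^m(z)=u_i$ for all $m\geq0$.}
From $cu\leq\ell$ and the two lemmas we get
\[
cf_i(u)\leq f_i(\ell)\leq\ell_i=cu_i ,
\]
so $f_i(u)\leq u_i$ by Step~1. Every $y\in\omega$ satisfies $y\leq u$, so
type-K order-preservation gives
\begin{equation}\label{eq:strict}
y\in\omega,\quad y_i<u_i\quad\Longrightarrow\quad f_i(y)<f_i(u)\leq u_i .
\end{equation}
Consider the compact sets $Z_m=\{y\in\omega: f^m_i(y)=u_i\}$. They are
non-empty, since $f^m(\omega)=\omega$ and the maximum in
\eqref{eq:limits} is attained. Applying \eqref{eq:strict} to $f^m(y)$ shows
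that $Z_{m+1}\subseteq Z_m$. Hence they have a common point $z$.

\medskip\noindent
\emph{Step 3: $c=1$.} Let $0<\alpha<1$. Since a subsequence of the
trajectory tends to $z$, we have $\alpha z\leq x(k)$ for some $k$; the
coordinates with $z_j=0$ impose no condition. By Lemma~\ref{lem:comp},
\[
\alpha u_i=\alpha f_i^m(z)\leq x_i(k+m)\qquad\text{for all }m\geq0 .
\]
Hence $c\geq\alpha$. Letting $\alpha\to1$ gives $c=1$.

\medskip\noindent
$(b)$ Let $p\in\Rp$ be a fixed point. Given $x\in\Rnn$, choose
$\alpha\in(0,1]$ with $\alpha x\leq p$. Lemma~\ref{lem:comp} gives
$f^k(x)\leq p/\alpha$ for all $k$, so $(a)$ applies. Finally, a periodic
trajectory which converges is constant.
\end{proof}

\begin{rem}
Steps 1 and 3 bound the trajectory only from below. The matching upper
bound $x(k)\leq z/\alpha$, which closeness in Thompson's metric would
require, may fail for every $k$ when $z$ has a zero coordinate. The proof
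never needs it, and this is why the boundary requires no separate
treatment.
\end{rem}

\subsection{Proof of Theorem \ref{th:stab}}

The only point to check is that $(ii)$, the Kamke-like condition of
\cite{DFG}, implies type-K order-preservation.

\begin{proof}[\textbf{Proof of Theorem \ref{th:stab}}]
Let $0\leq x\leq y$ and fix $i$. By the mean value theorem and $(ii)$,
there is a point $\xi$ on the segment from $x$ to $y$ such that
\[
f_i(y)-f_i(x)=\sum_j\frac{\partial f_i}{\partial x_j}(\xi)\,(y_j-x_j)
\geq\frac{\partial f_i}{\partial x_i}(\xi)\,(y_i-x_i).
\]
The right-hand side is non-negative, and it is positive if $x_i<y_i$. Thus
$f$ is type-K order-preserving. It is also continuous, positive by $(i)$
and sub-homogeneous by $(iii)$, so Theorem~\ref{th:conv}$(b)$ applies.
\end{proof}

\subsection{Proof of Theorem \ref{th:cons}}

We use the familiar maximum principle for averaging rules. To prepare for
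it, we show that the Jacobian matrix is the same at all consensus states.
This follows from the classical bound of a sub-homogeneous map by its
linearization at the origin.

\begin{lem}\label{lem:jac}
Let a positive map $f$ be differentiable and sub-homogeneous, with
$f(c\one)=c\one$ for all $c\geq0$. Then $J_f(c\one)=J_f(0)$ for all
$c\geq0$.
\end{lem}

\begin{proof}
Put $A=J_f(0)$. Since $f(0)=0$, for every $x\in\Rnn$ we have
\[
Ax=\lim_{\alpha\downarrow0}f(\alpha x)/\alpha\geq f(x),
\]
with equality when $x=c\one$. For $c>0$, each component of $Ax-f(x)$
therefore has a minimum at the interior point $c\one$, and its gradient
vanishes there.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:cons}}]
Since $\one$ is an equilibrium, Theorem~\ref{th:stab} shows that every
trajectory converges to an equilibrium $\bar x$, and its proof shows that
$f$ is order-preserving. Put $A=J_f(\one)$. Let $c$ be either the smallest
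or the largest entry of $\bar x$, and let $i$ be any index with
$\bar x_i=c$.

The function $t\mapsto f_i(c\one+t(\bar x-c\one))$ is monotone on $[0,1]$
and equals $c$ at both ends, so it is constant. Differentiating at $t=0$
and using Lemma~\ref{lem:jac}, we obtain
\[
\sum_j A_{ij}(\bar x_j-c)=0 .
\]
The terms are all non-negative or all non-positive, so $\bar x_j=c$
whenever $A_{ij}>0$. Following a path from $i$ to a fixed globally
reachable node $r$ gives $\bar x_r=c$. Thus $\bar x_r$ is both the smallest
and the largest entry of $\bar x$, and $\bar x$ is a consensus state.
\end{proof}

\section{Examples}\label{sec:examples}

The two examples justify the form of the hypotheses in
Section~\ref{sec:main}.

\begin{exmp}[\textbf{Continuity is needed}]\label{ex:cont}
Let $\sigma(0)=0$ and $\sigma(t)=1$ for $t>0$, and define
\[
f(x)=\left(\frac{x_1+\sigma(x_2)}{2},\ \frac{x_2+x_3}{2},\ x_3\right).
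\]
The function $\sigma$ is non-decreasing and satisfies
$\alpha\sigma(t)\leq\sigma(\alpha t)$ for $\alpha\in[0,1]$. Hence $f$ is
positive, sub-homogeneous and type-K order-preserving, and it fixes $\one$.
The trajectory of $(1,1,0)$ is $(1,2^{-k},0)$. Its limit $(1,0,0)$ is
mapped to $(1/2,0,0)$, so it is not a fixed point.
\end{exmp}

\begin{exmp}[\textbf{The inference graph is not enough}]\label{ex:graph}
Let $s=x_1+x_2+x_3$ and consider the smooth rules
\[
f_1(x)=\frac{x_1+x_2}{2}-\frac{(x_1-x_2)^2}{4(1+s)},\qquad
f_2(x)=\frac{x_1+x_2}{2},\qquad f_3(x)=x_3 .
\]
With $q=(x_1-x_2)/(1+s)$ we find
\[
\nabla f_1=\tfrac14\left(1+(1-q)^2,\ 1+(1+q)^2,\ q^2\right).
\]
So $(ii)$ holds, and $(i)$ follows from $f(0)=0$. Condition $(iii)$ reduces
to $\alpha^2/(1+\alpha s)\leq\alpha/(1+s)$, which is true for
$\alpha\in[0,1]$. Agents 1 and 2 are neighbors of each other and keep their
states when $x_1=x_2$, while agent 3 always keeps its state. Thus any agent
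which agrees with all its neighbors keeps its state.

Since $\partial f_1/\partial x_3>0$ off the plane $x_1=x_2$, the inference
graph contains the path $2\to1\to3$, so node 3 is globally reachable in it.
All hypotheses of \cite[Theorem~9]{DFG} are satisfied, yet $(1,1,2)$ is an
equilibrium which is not a consensus state. Theorem~\ref{th:cons} does not
apply, because $\mathcal{G}(J_f(\one))$ lacks the edge from 1 to 3.
\end{exmp}

\section{Conclusions and future works}\label{sec:conclusions}

For continuous, sub-homogeneous, type-K order-preserving self-maps of
$\Rnn$, the convergence of bounded trajectories follows from a one-sided
comparison and compactness. This proves the convergence theorem of
\cite{DFG} in full. Elementary calculus then gives the stability criterion
and, for the graph of the Jacobian matrix at a consensus state, the
consensus criterion.

The argument uses coordinate-wise upper and lower limits in finite
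dimension, so it does not recover Lins's theorem for general cones. It
would be interesting to know on which other cones a one-sided comparison
gives convergence up to the boundary.

\end{document}
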